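\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[small]{titlesec}
\usepackage{natbib,amsmath,amssymb,amsthm}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hT}{\widehat{\Theta}}

\title{A Short Proof of the Error Bound for\\ Heterogeneous Federated Learning on a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In federated learning, many devices estimate their own parameters without pooling data, and a graph often indicates which parameters are likely to agree. The main theorem of Wang, Zhao and Lin (2022) bounds the error of the fused Lasso $M$-estimator in this setting by a variance term plus a term proportional to the number of false edges. We give a short proof by comparing the slopes of the loss at the two ends of the segment from the true parameter to the estimator. The proof needs no subgradients, no oracle inequality and no auxiliary lemma. The printed theorem differs in three places from what its original proof works with, and we show by examples that it is false unless all three are corrected. We prove the corrected theorem for every norm, every graph and every penalty level above the noise threshold. The leading constant is halved, and the resulting bound is attained. The high-probability convergence rate follows as a corollary.
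\end{abstract}

\section{Introduction}
Phones, sensors and hospitals collect data that often cannot be moved to one place. Federated learning fits models to such data by exchanging parameters only \citep{mcmahan}. When distributions vary across devices, a single shared model is biased, whereas separate local models waste samples. A graph $G=(V,E)$ whose edges join similar devices offers a compromise, since differences between neighbors can be penalized as in the fused Lasso \citep{tibshirani} and the network Lasso \citep{hallac}.

\citet{wzl}, hereafter WZL, analyzed this approach for general $M$-estimation. Given empirical losses $\widehat M_u$, a parameter space $\Xi\subset\RR^p$ and a norm $\phi$, their estimator $\hT=(\widehat\theta_u:u\in V)$ minimizes
\begin{equation}\label{eq:ob}
F(\Theta)=\frac1{|V|}\sum_{u\in V}\widehat M_u(\theta_u)+\lambda\sum_{(i,j)\in E}\phi(\theta_i-\theta_j)
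\end{equation}
over $\Xi^V$. Their main result, Theorem 3.1, is a deterministic bound on the distance from $\hT$ to the true parameter $\Theta^*$. Its proof starts from a five-part lemma on the penalty and its subgradients. It then tests the stationarity equations against an arbitrary comparison point, expands each local gradient, and uses a polarization identity and two-sided Hessian bounds to reach an oracle inequality. The theorem is a special case of that inequality.

In this work, we look only at the segment from $\Theta^*$ to $\hT$, on which the average loss is a function $\ell(t)$ of one variable $t\in[0,1]$. Minimality of $\hT$ bounds $\ell'(1)$ from above, the noise level bounds $\ell'(0)$ from below, and curvature makes $\ell'(1)-\ell'(0)$ at least a multiple of the squared error. These three scalar inequalities prove the theorem, with the optimal constant. The statement printed in WZL needs three corrections, all implicit in their own proof; we describe them and show that they are necessary in Section \ref{sec:det}.

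\subsection{Related Work}
The only earlier proof of this theorem that we know is that of WZL, which adapts the analysis of total variation denoising by \citet{hr}. From these two papers we keep the compatibility factor and the splitting of the noise by the pseudoinverse of the incidence matrix. Both already appear in the statement of the theorem. \citet{sarcheshmehpour} studied the same type of estimator under different conditions, expressed through network flows.

Our individual steps have precedents in the general theory of penalized estimation. The bound on $\ell'(1)$ amounts to the two point inequality of \citet{vdg} at the true parameter, combined with decomposability of the penalty; see also \citet[(1.7) and Lemma 2.1]{elsener}. We derive it directly in one line. For squared loss, \citet[Lemma 4.2]{oymak} bounded the error by the distance from the noise to a subdifferential. That argument rests on the same monotonicity of slopes, but it uses subgradient optimality conditions and leaves the distance to be estimated. The familiar comparison of $F(\hT)$ with $F(\Theta^*)$ \citep{negahban} avoids subgradients, but with the estimates used here it gives the leading constant $4$, which misses the constant $2$ of WZL. Finally, using convexity to get by with local curvature is a standard device \citep{bvdg,duan}. Our contribution is the reduction of the whole proof to one variable, together with the exact constant and the corrected statement.

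\subsection{Organization of This Paper}
Section \ref{sec:pre} fixes the notation and conditions. Section \ref{sec:main} states the deterministic bound, shows that it is sharp, and gives its probabilistic consequence. Section \ref{sec:dis} concludes. Complete proofs are in the Supplementary Material, which follows the references.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Let $V=\{1,\ldots,N\}$, so that $N=|V|$. We identify $\Theta=(\theta_u:u\in V)$ with the $N\times p$ matrix having rows $\theta_u^T$. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$, the closed Euclidean ball is $\ball(\theta;r)$, and $\one$ is a vector of ones.

The incidence matrix $D\in\RR^{|E|\times N}$ acts by $(D\Theta)_e=\theta_i-\theta_j$ for $e=(i,j)$ with $i>j$. If $D^\dag$ is its Moore--Penrose inverse, then $\Pi=I-D^\dag D$ is the orthogonal projection onto the kernel of $D$. The rank of $\Pi$ is the number $K$ of connected components of $G$. For a matrix $A$ with rows $A_e$, put $R(A)=\sum_e\phi(A_e)$, so that the penalty in \eqref{eq:ob} is $\lambda R(D\Theta)$. The dual norm is $R^*(W)=\sup\{\langle W,A\rangle:R(A)\le1\}$. We write $A_S$ for the rows of $A$ indexed by $S$.

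\subsection{Problem Setup}
Let $\Xi=\ball(0;r_0)$. Device $u$ holds $n_u\ge n$ observations $z_k^{(u)}$ from a distribution $P_u$, and all observations are independent. For a loss $m_u$, define
\[
\widehat M_u(\theta)=\frac1{n_u}\sum_{k=1}^{n_u}m_u(z^{(u)}_k;\theta),\qquad M_u(\theta)=\EE\, m_u(z^{(u)}_1;\theta).
\]
The target $\theta_u^*$ minimizes $M_u$ on $\Xi$. The Hessians of $\widehat M_u$ and $M_u$ are $\widehat H_u$ and $H_u$. The set of \emph{false edges} is
\[
S=\{(i,j)\in E:\theta_i^*\ne\theta_j^*\}.
\]
The following conditions are those of WZL, with the same numbering.

\begin{condition}[Identifiability]\label{c1}
Each $m_u(z;\cdot)$ is convex and twice differentiable on $\Xi$. There are positive constants $L,\underline\lambda,\overline\lambda$ such that, for all $u\in V$ and $\theta\in\Xi$, we have $\underline\lambda I\preceq H_u(\theta_u^*)\preceq\overline\lambda I$, $\|H_u(\theta)-H_u(\theta_u^*)\|_2\le L\|\theta-\theta_u^*\|_2$, and $\ball(\theta_u^*;\underline\lambda/(2L))\subset\Xi$.
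\end{condition}

\begin{condition}[Noise and design]\label{c2}
Each part below is required for all $u\in V$, with $z\sim P_u$.
\begin{itemize}
\item[(i)] \emph{Sub-Gaussian scores.} $\EE\exp[\{v^T\nabla m_u(z;\theta_u^*)\}^2/\sigma^2]\le2$ for all unit vectors $v$.
\item[(ii)] \emph{Fixed design.} $\kappa^{-1}I\preceq\widehat H_u\preceq\kappa I$ on $\ball(\theta_u^*;r_1)\subset\Xi$, where $\kappa\ge1$ and $r_1>0$.
\item[(iii)] \emph{Random design.} On $\Xi$, $\nabla^2m_u(z;\theta)=h_u(z;\theta)Q_u(z)$, where $Q_u=f_uf_u^T$ for a vector-valued $f_u$ and $0<\underline h\le|h_u|\le\overline h$. The matrix $Q_u=Q_u(z)$ has bounded mean, and $\EE\exp\{\eta(Q_u-\EE Q_u)\}\preceq\exp(\eta^2\Gamma/2)$ for $|\eta|<1/\alpha$, where $\alpha>0$ and $\|\Gamma\|_2\le\sigma_z^2$.
\end{itemize}
\end{condition}

\begin{condition}[Compatibility]\label{c3}
The compatibility factor of $S$ is at least $\kappa_0>0$; that is, $R\{(D\Theta)_S\}\le\sqrt{|S|}\,\|\Theta\|_F/\kappa_0$ for all $\Theta\in\RR^{N\times p}$.
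\end{condition}

\section{Statistical Guarantees}\label{sec:main}
\subsection{Deterministic Results}\label{sec:det}
Collect the scores in $\Psi=(\nabla\widehat M_u(\theta_u^*):u\in V)$, and define the two noise levels
\[
\rho=N^{-1/2}\|\Pi\Psi\|_F,\qquad \lambda_0=N^{-1/2}R^*\{(D^\dag)^T\Psi\}.
\]
Under Conditions \ref{c1}, \ref{c2}(ii) and \ref{c3}, Theorem 3.1 of WZL asserts that the choice $\lambda=\lambda_0$ gives
\begin{equation}\label{eq:wzl}
\frac1N\|\hT-\Theta^*\|_F^2\le2\kappa^2\Bigl(\rho^2+\frac{4|S|}{\kappa_0}\lambda_0^2\Bigr).
\end{equation}
Their proof departs from this wording in three places.
\begin{itemize}
\item[(A)] It uses the penalty weight $\lambda=\lambda_0/\sqrt N$. The coefficient of the penalty is divided by $\sqrt N$ at the step where the noise levels are substituted into the basic inequality.
\item[(B)] Its last display contains the square of the compatibility factor, which yields $\kappa_0^2$ in place of $\kappa_0$.
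\item[(C)] It applies the Hessian bound at unspecified points between $\theta_u^*$ and $\widehat\theta_u$, which need not lie in $\ball(\theta_u^*;r_1)$. It thus assumes that
\begin{equation}\label{eq:curv}
\widehat H_u\succeq\kappa^{-1}I\quad\text{on the segment from $\theta_u^*$ to $\widehat\theta_u$, for all }u\in V.
\end{equation}
\end{itemize}
The examples below show that \eqref{eq:wzl} fails if any one of these corrections is omitted. Part (i) of our theorem contains the corrected statement, and part (ii) gives what holds when \eqref{eq:curv} is not assumed.

\begin{theorem}\label{thm:main}
Assume Conditions \ref{c1} and \ref{c3}. Let $\lambda\ge\lambda_0/\sqrt N$, let $\hT$ be any minimizer of \eqref{eq:ob} over $\Xi^V$, and put
\[
B=\Bigl\{\rho^2+\frac{|S|}{\kappa_0^2}\bigl(\lambda_0+\sqrt N\lambda\bigr)^2\Bigr\}^{1/2}.
\]
\begin{itemize}
\item[(i)] If \eqref{eq:curv} holds for some $\kappa>0$, then
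\begin{equation}\label{eq:main}
\frac1N\|\hT-\Theta^*\|_F^2\le\kappa^2B^2.
\end{equation}
For $\lambda=\lambda_0/\sqrt N$, the right side is $\kappa^2(\rho^2+4|S|\lambda_0^2/\kappa_0^2)$, which is half the corrected bound of WZL.
\item[(ii)] Under Condition \ref{c2}(ii), the bound \eqref{eq:main} always holds with $2r_0\kappa/r_1$ in place of $\kappa$. If also $\sqrt N\kappa B<r_1$, then \eqref{eq:curv} and \eqref{eq:main} hold as written.
\end{itemize}
\end{theorem}

The theorem covers an unconstrained minimizer that lies in $\Xi^V$, as well as a constrained minimizer on the boundary. It also covers the printed choice $\lambda=\lambda_0$, for which the factor $4$ becomes $(1+\sqrt N)^2$. The first example shows that \eqref{eq:main} can be an equality for every ratio of $\lambda$ to its threshold.

\begin{example}[Mean estimation on a star]\label{ex:star}
Take $p=n_u=1$, $\phi=|\cdot|$ and $m_u(z;\theta)=(z-\theta)^2/2$, so that $\kappa=1$ and \eqref{eq:curv} holds. Fix $1\le s<N$, $\beta\ge0$ and $\tau=N\lambda\ge1$. Join device $1$ to devices $2,\ldots,s+1$ and leave the others isolated. Let $\theta_u^*=\mu>(1+\tau)(s+1)$ on the $s$ leaves and $\theta_u^*=0$ elsewhere, so that $S=E$. Since $\|D^T\epsilon\|_2^2\le s(s+1)$ for every sign vector $\epsilon$, Condition \ref{c3} holds with $\kappa_0=(s+1)^{-1/2}$.

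Put $v=D^T\one=(-s,1,\ldots,1,0,\ldots,0)^T$ and suppose that the data vector is $z=\Theta^*-\beta\one-v$. This is a possible outcome under uniform noise on a long symmetric interval, and Conditions \ref{c1} and \ref{c2}(ii) hold for large $r_0$. Here $\Psi=\beta\one+D^T\one$ and $DD^\dag=I$, so $\rho=\beta$ and $\lambda_0=N^{-1/2}$.

At the point $z-\tau v$, every edge difference equals $\mu-(1+\tau)(s+1)>0$. Hence $NF$ is differentiable there, with gradient $-\tau v+\tau D^T\one=0$. By strict convexity, $\hT=z-\tau v$ for large $r_0$. As $v$ is orthogonal to $\one$,
\[
\frac1N\|\hT-\Theta^*\|_F^2=\beta^2+\frac{s(s+1)(1+\tau)^2}{N}=\kappa^2B^2.
\]

Now let $\beta=0$. If only (A) is omitted, then $\tau=\sqrt N$, and the ratio of the error to the claimed bound is $(1+\sqrt N)^2/8$. This exceeds $1$ for $N\ge4$ and is unbounded even when $s=1$. If only (B) is omitted, then $\tau=1$ and the ratio is $\sqrt{s+1}/2$, which exceeds $1$ for $s\ge4$.
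\end{example}

\begin{example}[Poisson-type loss]\label{ex:pois}
Join two devices by an edge, and let each hold one observation from the uniform distribution on $[0,2]$. Take $m_u(z;\theta)=e^\theta-z\theta$, $\phi=|\cdot|$ and $r_0=q+1$ with $q\ge3$. Then $\theta_u^*=0$, $S=\emptyset$ and $\widehat H_u(\theta)=H_u(\theta)=e^\theta$. Conditions \ref{c1}, \ref{c2}(ii) and \ref{c3} hold with $L=e^{r_0}$, $\underline\lambda=\overline\lambda=\kappa_0=1$, $\kappa=2$ and $r_1=\log2$.

If both observations equal $e^{-q}$, then $\rho=1-e^{-q}$, $\lambda_0=0$, and $\widehat\theta_1=\widehat\theta_2=-q$ for every $\lambda\ge0$. The left side of \eqref{eq:wzl} is $q^2\ge9$, while the right side is less than $8$, with or without (A) and (B). Thus (C) is needed, and the dependence on $r_0$ in Theorem \ref{thm:main}(ii) has the right order.
\end{example}

\subsection{Probabilistic Results}
Because Theorem \ref{thm:main} allows any $\lambda$ above a threshold, it applies to a nonrandom tuning parameter. Under random design, \eqref{eq:curv} holds with high probability and need not be assumed. Let $\gamma_G$ be the smallest nonzero singular value of $D$.

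\begin{corollary}\label{cor:prob}
Assume Conditions \ref{c1}, \ref{c2}(i), \ref{c2}(iii) and \ref{c3}, with $\phi=\|\cdot\|_1$ and $E\neq\emptyset$. For $\xi\in(0,1)$ and a suitable absolute constant $C$, set
\[
\lambda=\frac{C\sigma}{\gamma_GN}\sqrt{\frac{\log(2p|E|/\xi)}{n}},\qquad\kappa=\frac{2\overline h}{\underline h\,\underline\lambda}.
\]
Then, with probability at least $1-2\xi-pNe^{-cn}$,
\[
\frac1N\|\hT-\Theta^*\|_F^2\le\frac{C^2\kappa^2\sigma^2}{nN}\Bigl\{Kp\log\frac2\xi+\frac{4|S|}{\kappa_0^2\gamma_G^2}\log\frac{2p|E|}{\xi}\Bigr\},
\]
where $c>0$ depends only on $\underline\lambda,\overline h,\sigma_z$ and $\alpha$.
\end{corollary}

This recovers the rate in Theorem 3.2 of WZL, corrected as in (A) and (B), with $\log(2p|E|/\xi)$ in place of their $p\log(|E|/\xi)$. Our $\kappa$ contains the additional constant $\overline h/\underline h$, because we control the Hessians on all of $\Xi$.

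\section{Discussion}\label{sec:dis}
The proof shows where each term of the bound comes from. On a true edge, the penalty grows linearly along every ray from $\Theta^*$ and offsets the noise on that edge. On a false edge, penalty and noise may push in the same direction, which produces the sum $\lambda_0+\sqrt N\lambda$. The remaining noise $\rho$ acts on the kernel of $D$, orthogonally to both, so the two contributions add in squares.

Theorem \ref{thm:main} uses neither the upper Hessian bound nor the assumptions on the population Hessians. We have not reproved the intermediate oracle inequality of WZL, which is not part of their theorem, and we have not revisited their edge selection procedure or their algorithm.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{Supplementary Material}

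\section{Proofs for Section \ref{sec:main}}
\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\Delta=\hT-\Theta^*$ and $\Theta_t=\Theta^*+t\Delta$, which lies in $\Xi^V$ for $0\le t\le1$. Define
\[
\ell(t)=\frac1N\sum_{u\in V}\widehat M_u(\theta_u^*+t\Delta_u),\qquad a=R\{(D\Delta)_S\},\qquad b=R\{(D\Delta)_{E\setminus S}\}.
\]
Let $x=\|\Pi\Delta\|_F/\sqrt N$ and $y=\|\Delta-\Pi\Delta\|_F/\sqrt N$, so that $x^2+y^2=\|\Delta\|_F^2/N$.

(i) Move from $\hT$ to $\Theta_t$. The edges outside $S$ lower $R(D\Theta)$ by exactly $(1-t)b$, since $D\Theta^*$ vanishes on them. The edges in $S$ raise it by at most $(1-t)a$, by the triangle inequality. Hence $0\le F(\Theta_t)-F(\hT)\le\ell(t)-\ell(1)+\lambda(1-t)(a-b)$. Dividing by $1-t$ and letting $t\uparrow1$ gives
\begin{equation}\label{eq:s1}
\ell'(1)\le\lambda(a-b).
\end{equation}
At the other end, $\ell'(0)=\langle\Psi,\Delta\rangle/N$ and $\Delta=\Pi\Delta+D^\dag D\Delta$. By the definitions of $\rho$ and $\lambda_0$,
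\begin{equation}\label{eq:s2}
\ell'(0)=\frac{\langle\Pi\Psi,\Pi\Delta\rangle+\langle(D^\dag)^T\Psi,D\Delta\rangle}{N}\ge-\rho x-\frac{\lambda_0}{\sqrt N}(a+b).
\end{equation}
By \eqref{eq:curv}, $\ell''\ge(x^2+y^2)/\kappa$ on $[0,1]$, so the mean value theorem gives
\begin{equation}\label{eq:s3}
\ell'(1)-\ell'(0)\ge(x^2+y^2)/\kappa.
\end{equation}
Combine the three inequalities, and drop the term in $b$ because $\lambda\ge\lambda_0/\sqrt N$. Since $D\Pi=0$, Condition \ref{c3} applied to $\Delta-\Pi\Delta$ gives $a\le\sqrt{N|S|}\,y/\kappa_0$. Therefore
\[
\frac{x^2+y^2}{\kappa}\le\rho x+\Bigl(\lambda+\frac{\lambda_0}{\sqrt N}\Bigr)a\le\rho x+\frac{\sqrt{|S|}}{\kappa_0}\bigl(\lambda_0+\sqrt N\lambda\bigr)y\le B\sqrt{x^2+y^2},
\]
where the last step is the Cauchy--Schwarz inequality in $\RR^2$. This proves \eqref{eq:main}.

(ii) Let $d=\max_u\|\Delta_u\|_2\le2r_0$, and note that $r_1\le r_0$. If $d\le r_1$, then \eqref{eq:curv} holds and part (i) gives both claims. If $d>r_1$, the bound on $\ell''$ still holds on $[0,r_1/d]$, and $\ell'$ is nondecreasing by convexity. Thus \eqref{eq:s3} holds with $\kappa d/r_1$ in place of $\kappa$, and the same argument yields
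\[
d\le\|\Delta\|_F\le(d/r_1)\sqrt N\kappa B.
\]
The second inequality gives the first claim. The two together force $\sqrt N\kappa B\ge r_1$, so this case does not occur when $\sqrt N\kappa B<r_1$.
\end{proof}

\subsection{Proof of the Corollary}
We use two standard concentration results. Write $\|X\|_{\psi_2}=\inf\{t>0:\EE e^{X^2/t^2}\le2\}$. There is an absolute constant $C$ such that independent centered sub-Gaussian variables satisfy
\begin{equation}\label{eq:subg}
\Bigl\|\sum_kX_k\Bigr\|_{\psi_2}^2\le C^2\sum_k\|X_k\|_{\psi_2}^2
\end{equation}
\citep[Proposition 2.6.1]{vershynin}. For independent random symmetric matrices $Y_k$, any real $t$, and any $\eta>0$ for which the expectations are finite,
\begin{equation}\label{eq:tropp}
P\Bigl\{\lambda_{\max}\Bigl(\sum_kY_k\Bigr)\ge t\Bigr\}\le e^{-\eta t}\operatorname{tr}\exp\Bigl(\sum_k\log\EE e^{\eta Y_k}\Bigr)
\end{equation}
\citep[Theorem 3.6]{tropp}.

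\begin{proof}[Proof of Corollary \ref{cor:prob}]
Near the interior point $\theta_u^*$, we may differentiate $M_u$ twice under the expectation. Indeed, the difference quotients of the convex function $m_u$ are monotone, and $\|\nabla^2m_u\|_2\le\overline h\operatorname{tr}Q_u$ is integrable. In particular, the scores at $\theta_u^*$ are centered.

We first bound the curvature. Convexity and Condition \ref{c2}(iii) give $\underline hQ_u\preceq\nabla^2m_u\preceq\overline hQ_u$ on $\Xi$. With $\varepsilon=\underline\lambda/(2\overline h)$, Condition \ref{c1} then implies $\EE Q_u\succeq2\varepsilon I$. Apply \eqref{eq:tropp} with
\[
Y_k=\EE Q_u-Q_u(z_k^{(u)}),\qquad t=n_u\varepsilon,\qquad\eta=\min\{\varepsilon/\sigma_z^2,\,1/(2\alpha)\}.
\]
Since $\log\EE e^{\eta Y_k}\preceq(\eta^2\sigma_z^2/2)I$, the right side is at most $pe^{-cn}$ with $c=\eta\varepsilon/2$. Outside an event of probability at most $pNe^{-cn}$, we thus have $n_u^{-1}\sum_kQ_u(z_k^{(u)})\succeq\varepsilon I$ for all $u$. Then $\widehat H_u\succeq\underline h\varepsilon I=\kappa^{-1}I$ on $\Xi$, which implies \eqref{eq:curv}.

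We next bound the noise levels. Let $\nu=C\sigma/\sqrt n$. By \eqref{eq:subg} and Condition \ref{c2}(i), each coordinate of $\Psi^Tv$ has $\psi_2$-norm at most $\nu\|v\|_2$ for any fixed $v\in\RR^N$. Taking $v$ from an orthonormal basis of the kernel of $D$ expresses $N\rho^2$ as a sum of $Kp$ squares of variables with $\psi_2$-norm at most $\nu$. Jensen's inequality gives $\EE\exp\{N\rho^2/(Kp\nu^2)\}\le2$. By Markov's inequality, with probability at least $1-\xi$,
\[
\rho^2\le\frac{Kp\nu^2}{N}\log\frac2\xi.
\]
For $\phi=\|\cdot\|_1$, the quantity $\sqrt N\lambda_0$ is the largest absolute value among the $p|E|$ entries of $(D^\dag)^T\Psi$. The columns of $D^\dag$ have length at most $1/\gamma_G$, so each entry has $\psi_2$-norm at most $\nu/\gamma_G$. By Markov's inequality and a union bound, with probability at least $1-\xi$,
\[
\sqrt N\lambda_0\le\frac{\nu}{\gamma_G}\sqrt{\log\frac{2p|E|}{\xi}}=N\lambda.
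\]
On the intersection of the three events, Theorem \ref{thm:main}(i) applies and $B^2\le\rho^2+4|S|N\lambda^2/\kappa_0^2$. Substituting the bound on $\rho^2$ and the value of $\lambda$ completes the proof.
\end{proof}

\end{document}
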